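# Constant Regret Against the Optimal Clairvoyant Mechanism in Contextual Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

In a contextual auction, a seller offers a stream of items to an impatient strategic buyer, without knowing her preferences or which items will come next. Deng, Lahaie, and Mirrokni [2019] give a non-clairvoyant policy with regret $\tilde O(T^{5/6})$ against one third of the revenue of the optimal clairvoyant dynamic mechanism. In this paper, we remove both the approximation factor and the dependence on the horizon. In the same model, we design a non-clairvoyant policy whose regret against the *entire* optimal revenue is bounded by a constant independent of $T$. The policy is not told $T$, needs only an upper bound on the buyer's discount factor, and is ex-post individually rational after every stage. It lets the buyer choose a dynamic mechanism from a menu, priced so that her best choice reveals her preferences, her discount factor, and the future items. We also show that a policy that is not told $T$ and insists on exactly truthful bids cannot guarantee more than half of the optimal revenue.

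## 1 Introduction

An ad platform sells to the same advertiser many times, and it can earn much more by linking these sales than by running them separately [Papadimitriou et al., 2016]. The best way to link them depends on how the buyer values an item's features and on which items will arrive later. The seller usually knows neither.

The two gaps have been treated with different tools, and each has come with a loss. *Non-clairvoyant mechanism design* dispenses with forecasts and loses a constant factor. With one buyer who does not discount, a truthful mechanism can guarantee $1/3$ of the optimal clairvoyant revenue, and none can guarantee more than $1/2$ [Mirrokni et al., 2020]. *Robust price learning* estimates the preferences of an impatient buyer from her bids, with a loss that grows with the horizon [Amin et al., 2014, Golrezaei et al., 2019]. Deng et al. [2019] combine the two and incur both losses: their Theorem 4.1 gives regret $\tilde O(T^{5/6})$ against $1/3$ of the optimum.

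In this work, we show that neither loss is necessary in their model. The buyer there knows the future distributions, and her bids need only be approximately truthful, so a bid can carry a forecast. The difficulty is to make the forecast honest. A false claim about stage $t$ changes the mechanism long before it can be checked, and a penalty at stage $t$ is discounted exponentially. Worse, the auction may end before the claim is checked at all.

We therefore charge the buyer up front for the discounted value of the mechanism she asks for. This price is small when the mechanism starts after a constant number of stages. However, the right price depends on her private parameters, and it need not depend on them smoothly. Our main step perturbs the mechanism so that its value is bounded above by a quadratic in these parameters, with equality at the reported ones. We cancel the linear part exactly and dominate the quadratic part with a scoring rule. The resulting regret against the full optimum is
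$$O\left(\frac{\log 2d}{\lambda}+\frac{1}{1-\bar\gamma}\log\frac{2}{1-\bar\gamma}\right).$$
Here $d$ is the dimension, $\lambda$ is the least eigenvalue of the contexts' second-moment matrix, and $\bar\gamma$ bounds the discount factor.

The result makes full use of the model. The buyer knows the future and optimizes exactly, one real-valued bid encodes her whole report, and some payments are negative. The model of Deng et al. [2019] permits negative payments, although their policy makes none. We do not claim computational efficiency.

### Related Work

The closest work after Deng et al. [2019] is Deng et al. [2020]. They obtain sublinear regret against the full dynamic optimum with a policy that plans from estimates of the future distributions. Their bound grows polynomially in $T$. Our seller is given nothing about the future, and our bound does not grow with $T$. Zuo [2026] uses menus to obtain horizon-independent regret in the setting of Amin et al. [2013], for a buyer with one fixed value. That setting has no contexts or future items to forecast.

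Several of our ingredients are known. The dynamic program over promised utility comes from Thomas and Worrall [1990], Ashlagi et al. [2016], and Mirrokni et al. [2016]. We mix in a random price to control misreports, as Deng et al. [2019] do. Quadratic scoring rules go back to Brier [1950] and Savage [1971], and Azar et al. [2012] use scoring rules to elicit priors from several bidders. Selling a future contract for an up-front price is familiar from sequential screening [Courty and Li, 2000]. Our perturbation adapts the sup-convolution used for viscosity solutions [Crandall et al., 1992]. Our contribution is the exact elicitation of the whole instance from a single buyer, at constant cost and under ex-post individual rationality.

## 2 Preliminaries

A seller (he) offers one item to a buyer (she) in each of $T$ stages. At the start of stage $t$ he observes $I_t=(a_t,\zeta_t,M_t)$, where $\zeta_t\in\mathbb R^d$ and $\|\zeta_t\|\le1$. She then learns her value
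$$v_t=a_t(\langle\sigma,\zeta_t\rangle+\varepsilon_t)\in[0,a_t]$$
and bids $b_t\in[0,a_t]$. The vector $\sigma$ is private, with $\|\sigma\|\le1$, and the noises $\varepsilon_t\sim M_t$ are independent. Let $F_t$ be the law of $v_t$. We do not need $F_t$ to have a density.

**Assumption 1.** *For all $t$, $a_t\ge1$ and $\sum_{s\le t}a_s\le c_at$, where $c_a$ is a known constant.*

The second condition is Assumption 1 of Deng et al. [2019], and they use the first in the proof of their Lemma D.7. Note that one item can carry a constant fraction of the total value. The contexts are i.i.d. with $\lambda=\lambda_{\min}(\mathbb E[\zeta_t\zeta_t^\top])>0$. We condition on them until the last step of the analysis.

**Non-Clairvoyant Policy.** The seller commits to an allocation probability $x_t\in[0,1]$ and a payment $p_t\in\mathbb R$ as functions of $I_1,\dots,I_t$ and $b_1,\dots,b_t$. He is not told $T$. The buyer's stage utility is $v_tx_t-p_t$.

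**Utility-Maximizing Buyer.** The buyer has a private discount factor $\gamma\in[0,\bar\gamma]$, where $\bar\gamma\in(0,1)$ is known. Put $H=1/(1-\bar\gamma)$. An *instance* is a tuple $J=(\gamma,\sigma,T,I_1,\dots,I_T)$ satisfying the conditions above. As in Deng et al. [2019], the buyer foresees the distributions and how the policy will respond to her bids. That is, she knows $J$, but not her future values. A strategy is *optimal* if each bid maximizes her expected discounted utility from that stage on.

**Participation Constraints.** A policy is *ex-post IR* if $\sum_{s\le t}(v_sx_s-p_s)\ge0$ under truthful bids, for every $t$ and all values. Our policy also satisfies this inequality under the buyer's optimal strategies.

**Benchmark.** We use the benchmark that Deng et al. [2019, Lemma 3.1] take from Mirrokni et al. [2020]. Let $\mathsf{OPT}$ be the supremum of expected revenue over mechanisms that know $F_1,\dots,F_T$ and satisfy two conditions. First, after every history, truthful bidding maximizes the expected sum of stage utilities. Second, under truthful bidding the total utility is always nonnegative. This class contains all bank account mechanisms. The *regret* of a policy is $\mathsf{OPT}$ minus its expected revenue. Appendix D also treats the larger benchmark in which a mechanism may be tailored to $\gamma$.

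**Starting Time.** Let $m$ be the least $t\in[2,T]$ with $\sum_{s=2}^t\zeta_s\zeta_s^\top\succeq \mathrm{Id}$, and let $A$ be this matrix. Set $m=\infty$ if there is no such $t$. Let $L_0$ be the least integer with
$$L_0\ge\max\{100,c_a,H\},\qquad \sum_{t\ge L_0}t^{35}\,\bar\gamma^{\,t/4}\le1, \tag{1}$$
and put $L=\max\{L_0,13m\}$. Since $\bar\gamma\le e^{-1/H}$, we have $L_0=O(c_a+H\log 2H)$. For $t\ge L$ we have $a_t\le t^2$ and $H\le t$.

## 3 A Robust Mechanism for a Reported Instance

Fix a reported instance $\hat J$. Hats mark the quantities derived from it, such as $\hat\gamma,\hat\sigma,\hat T,\hat m,\hat L$, and $\hat v_t\sim\hat F_t$. In this section, $a_t$ and $\zeta_t$ are the reported data, and we assume $\hat T\ge\hat L$. We build a mechanism for stages $\hat L,\dots,\hat T$ that is nearly optimal when the report is true, and whose value to the buyer we can bound when it is false.

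### 3.1 The Mechanism

For a nondecreasing $\alpha:[0,\infty)\to[0,1]$, let $u_\alpha(y)=\int_0^y\alpha$. At stage $t$, write $\bar u_\alpha=\mathbb E[u_\alpha(\hat v_t)]$. Set $G_{\hat T+1}=0$ and, for $w\ge0$,
$$G_t(w)=\sup_{\alpha:\ \bar u_\alpha\le w}\mathbb E\big[\hat v_t\alpha(\hat v_t)+G_{t+1}(w+u_\alpha(\hat v_t)-\bar u_\alpha)\big]. \tag{2}$$
By induction, $G_t$ is bounded and nondecreasing. It is the welfare attainable when the buyer has been promised total utility $w$.

**Lemma 3.1.** *If $\hat J=J$, then $\mathsf{OPT}\le c_aL+\sup_{w\ge0}(G_L(w)-w)$.*

**Mechanism 1.** *Let $\eta_t=t^{-2}$. The mechanism $B(\hat J)$ is defined in three steps. All choices in it are fixed in advance.*

**Promised Utility.** Choose $w_{\hat L}\ge0$ that maximizes $G_{\hat L}(w)-w$ to within $1$. At stage $t$, choose a feasible $\alpha_t$ that attains $G_t(w_t)$ in (2) to within $\eta_t$. Round the bid up to a point $y_t$ of $Y_t=\{0,\eta_t,\dots,\lceil a_t/\eta_t\rceil\eta_t\}$, and set
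$$w_{t+1}=w_t+u_{\alpha_t}(y_t)-\bar u_{\alpha_t}\ge0.$$
Define rebates $\mathsf{reb}_t\in[0,a_t]$ by $\sum_{s=\hat L}^t\mathsf{reb}_s=\min\{w_{\hat L},\sum_{s=\hat L}^ta_s\}$.

**Base Auction.** Let
$$\begin{aligned}
X_t(y)&=(1-2t^{-4})\alpha_t(y)+t^{-7}y,\qquad U_t(y)=\textstyle\int_0^yX_t,\\
S_t(v,y)&=(v-y)X_t(y)+U_t(y),\qquad \mathsf{fee}_t=\mathbb E\big[\max_{y\in Y_t}S_t(\hat v_t+2\eta_t,y)\big],\\
P_t(y)&=(y-2\eta_t)X_t(y)-U_t(y)+\mathsf{fee}_t-\mathsf{reb}_t-11\eta_t.
\end{aligned}$$
With allocation $X_t$ and payment $P_t$, the stage utility is
$$vX_t(y)-P_t(y)=S_t(v+2\eta_t,y)-\mathsf{fee}_t+\mathsf{reb}_t+11\eta_t. \tag{3}$$

**Perturbation.** For a real vector $z=(\rho_t,\xi_t)_{t=\hat L}^{\hat T}$ and $0\le n\le\hat T$, let
$$V_n(z)=\max\ \mathbb E\sum_{t=\hat L}^{n}\hat\gamma^{t-1}\Big[\rho_t\big(\hat v_tX_t(y_t)-P_t(y_t)\big)+\xi_tX_t(y_t)\Big].$$
The maximum is over rules that choose $y_t\in Y_t$ from the values seen so far. It is attained, by backward induction over finitely many choices. In particular, $V_n=0$ for $n<\hat L$. Put
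$$V=\max_nV_n,\qquad R(z)=\sum_{t=\hat L}^{\hat T}\hat\gamma^{t-1}t^{20}\big((\rho_t-1)^2+\xi_t^2\big).$$
Let $z^*$ maximize $V-R$, taking $(\rho_t^*,\xi_t^*)=(1,0)$ when $\hat\gamma=0$. The mechanism $B(\hat J)$ uses
$$x_t=\rho_t^*X_t(y_t),\qquad p_t=\rho_t^*P_t(y_t)-\xi_t^*X_t(y_t).$$
We call $\Phi=V(z^*)$ its *price*.

**Theorem 3.1.** *If $\hat J=J$, then under every optimal strategy the expected revenue of $B(J)$ is at least $\mathsf{OPT}-c_aL-2$.*

### 3.2 Analysis

The proofs for this section are in Appendix B. We first check that the perturbation is small.

**Lemma 3.2.** *The maximizer $z^*$ exists, and $|\rho_t^*-1|,|\xi_t^*|\le t^{-17}$. Hence $x_t\in[0,1]$. For every value in $[0,a_t]$, the stage utility and payment of $B(\hat J)$ are within $2t^{-14}$ of those of the base auction, and are at most $2t^3$ in absolute value.*

#### 3.2.1 The Buyer's Misreport

In the base auction, the fee makes the buyer's best expected stage utility independent of $w_t$. The perturbation almost preserves this property, and the term $t^{-7}y$ outweighs the remaining incentive to steer $w_t$. The subsidy of $2\eta_t$ per unit makes her deviations point upward, where they do not reduce revenue.

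**Lemma 3.3.** *If $\hat J=J$, every optimal strategy in $B(J)$ has $v_t\le y_t\le v_t+4\eta_t$ at every stage.*

**Lemma 3.4.** *For any $\hat J$, any values $v_t\in[0,a_t]$, and any bids with $v_t\le y_t\le v_t+4\eta_t$, the cumulative utility in $B(\hat J)$ is nonnegative after every stage.*

#### 3.2.2 Mismatch between $\hat J$ and $J$

Now let the buyer have parameters $(\gamma,\sigma)$, and suppose the reported stage data are correct through stage $n$. Let $\mathsf{val}_n(\gamma,\sigma)$ be her optimal expected utility, discounted to stage 1, from $B(\hat J)$ stopped after stage $n$. For $\hat\gamma>0$, define
$$r=\frac{\gamma}{\hat\gamma},\qquad \Delta=(r-1,\ \sigma-\hat\sigma)\in\mathbb R^{1+d},\qquad \kappa=\frac{\hat\gamma^{3\hat m}}{100H^2\hat m^3}.$$
The next lemma is the reason for the perturbation.

**Lemma 3.5.** *Suppose $\hat\gamma>0$.*

1. *We have $0\le\Phi\le\kappa$. Moreover, $\mathsf{val}_n(\hat\gamma,\hat\sigma)\le\Phi$, with equality if and only if $n=\hat T$.*
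2. *There is a vector $g=(g_0,g_1)\in\mathbb R\times\mathbb R^d$, depending only on $\hat J$, such that $\|g\|\le\kappa$ and, whenever $|r-1|\le1/(4H)$,*
$$\mathsf{val}_n(\gamma,\sigma)\le\Phi+\langle g,\Delta\rangle+\kappa\|\Delta\|^2\qquad\text{for all }n\le\hat T.$$

## 4 Constant-Regret Policy in Contextual Auctions

### 4.1 Learning Policy

The set of instances has the cardinality of the continuum. Fix any $\delta\in(0,1)$ and a map from bids to instances that takes every interval of length $\delta$ onto the whole set. The image $\hat J$ of $b_1$ is the buyer's *report*. She can thus send any report with a bid within $\delta$ of her value.

Let $n$ be the largest integer in $[0,\min\{T,\hat T\}]$ such that $\hat I_t=I_t$ for all $t\le n$. At stage $t$, the seller can tell whether $t\le n$ and whether $t\le m$. Since the two instances agree through stage $n$,
$$\min\{m,\hat m\}\le n\quad\Longrightarrow\quad \hat m=m,\ \ \hat A=A,\ \ \hat L=L. \tag{4}$$

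Take $\Phi$ and $g$ from Section 3. If $\hat T<\hat L$ or $\hat\gamma=0$, set $\Phi$ and every term containing $g$ to zero. The learning policy has three parts.

**Scoring the Discount Factor.** At stage 1, withhold the item and charge $\hat\gamma^2+\Phi-g_0-2$. At stage 2, charge $-2\hat\gamma+g_0/\hat\gamma$.

**Scoring the Preferences.** At each stage $2\le t\le m$, let $\mu_t$ be the mean of the observed $M_t$, and put
$$\hat\theta_t=\langle\hat\sigma,\zeta_t\rangle,\qquad k_t=-4\hat\gamma^{1-t}\langle\hat A^{-1}g_1,\zeta_t\rangle\,\mathbf 1\{t\le n\}.$$
Whatever the bid, allocate with probability $(2+\hat\theta_t+k_t)/(4a_t)$ and charge
$$\tfrac14\hat\theta_t\mu_t+\tfrac18\hat\theta_t^2+\tfrac14k_t(\hat\theta_t+\mu_t)-2.$$

**Scoring the Forecast.** At each stage $t\le n$, pay the buyer a prize of $t^{-2}$.

The terms containing $g$ collect approximately $\langle g,\Delta\rangle$ in discounted expectation, even though the seller does not know $\Delta$.

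**Lemma 4.1.** *The allocation probabilities above lie in $[0,1]$. Excluding prizes, the total charge at each stage $t\le m$ lies in $[-7,0]$.*

### 4.2 Dynamic Mechanism Policy

The seller runs $B(\hat J)$ at the stages $t$ with $\hat L\le t\le n$. Apart from these stages and those used for scoring, he withholds the item. A false forecast can therefore only cut short a mechanism that the buyer has already paid for in full.

**Lemma 4.2.** *If $T\ge L$, the report $\hat J=J$ is optimal. If also $\gamma>0$, it is the only optimal report.*

### 4.3 The Final Policy

> *Learning Policy:* Read $\hat J$ from $b_1$, and score it as in Section 4.1.
>
> *Dynamic Mechanism Policy:* From stage $\hat L$ on, run $B(\hat J)$ for as long as all observed stage data have matched $\hat J$.

Figure 1: Non-clairvoyant policy with a priced report.

**Theorem 4.1.** *On every instance with $\gamma>0$, and under every optimal strategy of the buyer, the policy of Figure 1 has regret at most*
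$$(c_a+7)\min\{T,L\}+4$$
*against the optimal clairvoyant dynamic mechanism. In expectation over the contexts, this is $O(\lambda^{-1}\log 2d+H\log 2H)$, where the hidden constant depends only on $c_a$. The buyer's cumulative utility is nonnegative after every stage and for all values, both under truthful bids and under every optimal strategy. The same holds for $\gamma=0$ if she breaks ties in favor of the true report.*

If $T<L$, these guarantees hold whatever the buyer does. If $T\ge L$, she has an optimal strategy that bids within $\delta$ of her value at stage 1, truthfully at stages $2,\dots,L-1$, and within $4t^{-2}$ of her value afterwards. We make no claim about her bids after a suboptimal report. Appendix D shows that requiring exactly truthful bids would cap the approximation factor at $1/2$.

# Appendix

## A Helper Lemmas

**Lemma A.1.** *Let $\hat L\le t\le\hat T$. The following hold in every state $w_t$.*

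*(a) On $[0,a_t+1]$, we have $0\le X_t\le1-t^{-4}$, $|X_t-\alpha_t|\le2t^{-4}$, and $|U_t-u_{\alpha_t}|\le3\eta_t$.*

*(b) $\mathbb E[U_t(\hat v_t)]\le\mathsf{fee}_t\le\mathbb E[U_t(\hat v_t)]+2\eta_t$.*

*(c) For $v\in[0,a_t]$ and $y\in Y_t$, both $|P_t(y)|$ and $|vX_t(y)-P_t(y)|$ are at most $t^3$.*

*(d) If $y,y'\in Y_t$ are adjacent and $y'$ lies weakly between $y$ and a real number $v'$, then $S_t(v',y')-S_t(v',y)\ge t^{-11}/2$.*

*Proof.* (a) Here $y\le t^2+1\le t^3$, so $0\le t^{-7}y\le t^{-4}$. This gives the first two bounds. The third follows from $2t^{-4}(t^2+1)\le3\eta_t$.

(b) Convexity of $U_t$ gives $S_t(v,y)\le U_t(v)$, so $S_t(v+2\eta_t,y)\le U_t(v)+2\eta_t$. If $y$ is $v$ rounded up, then $S_t(v+2\eta_t,y)\ge U_t(y)\ge U_t(v)$.

(c) Each expression has at most six terms of size at most $t^2+1$, and $t\ge100$.

(d) With an oriented integral,
$$S_t(v',y')-S_t(v',y)=(v'-y')\big(X_t(y')-X_t(y)\big)+\int_y^{y'}\big(X_t(s)-X_t(y)\big)\,ds.$$
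The first term is nonnegative. Since $X_t(s)-t^{-7}s$ is nondecreasing, the second is at least $t^{-7}\eta_t^2/2$. □

**Lemma A.2.** $\mathbb E[\min\{m,T\}]=O(\lambda^{-1}\log 2d)$.

*Proof.* We use the matrix Chernoff bound [Tropp, 2012]. Let $Z$ be a sum of independent positive semidefinite $d\times d$ matrices of norm at most 1, and let $\mu=\lambda_{\min}(\mathbb EZ)$. Then $\Pr[\lambda_{\min}(Z)\le\mu/2]\le de^{-\mu/8}$.

It follows that $\Pr[m>k+1]\le\min\{1,de^{-k\lambda/8}\}$ for $2/\lambda\le k\le T-1$. Summing over $k$ proves the claim. □

## B Omitted Proofs in Section 3

### B.1 Proof of Lemma 3.1

*Proof.* Fix a mechanism in the benchmark class. Let $W_t\ge0$ be the buyer's expected total utility over all $T$ stages, given her first $t$ values. For a history $h=(v_1,\dots,v_{t-1})$, let $\alpha(b)$ be the allocation at stage $t$ under bid $b$. Incentive compatibility gives
$$W_t(h,v)\ge W_t(h,b)+(v-b)\alpha(b)\qquad\text{for all }v,b\in[0,a_t].$$
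Thus $W_t(h,\cdot)$ is convex with subgradient $\alpha$. So $\alpha$ is nondecreasing, and $W_t(h,v)=W_t(h,0)+u_\alpha(v)$. Extend $\alpha$ as a constant beyond $a_t$.

Averaging over $v$ gives $W_{t-1}(h)=W_t(h,0)+\bar u_\alpha\ge\bar u_\alpha$. Hence $\alpha$ is feasible in (2) at $w=W_{t-1}(h)$, and $W_t=W_{t-1}+u_\alpha(v_t)-\bar u_\alpha$. By backward induction, the expected welfare from stage $t$ on, given $h$, is at most $G_t(W_{t-1}(h))$.

Revenue is welfare minus utility. It is therefore at most $\sum_{t<L}a_t+\mathbb E[G_L(W_{L-1})-W_{L-1}]$. □

### B.2 Proof of Lemma 3.2

*Proof.* The claim about $z^*$ is immediate if $\hat\gamma=0$. Otherwise, by Lemma A.1(a,c), $V$ is Lipschitz in each of $\rho_t$ and $\xi_t$ with constant $\hat\gamma^{t-1}t^3$. Since $R$ grows quadratically, $V-R$ has a maximizer.

Let $e$ be $|\rho_t^*-1|$ or $|\xi_t^*|$. Resetting that coordinate to $1$ or $0$, respectively, lowers $R$ by $\hat\gamma^{t-1}t^{20}e^2$ and lowers $V$ by at most $\hat\gamma^{t-1}t^3e$. Optimality gives $e\le t^{-17}$.

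In both cases, $0\le x_t\le(1+t^{-17})(1-t^{-4})\le1$. By Lemma A.1(c), the stage utility and the payment each change by at most $t^{-14}+t^{-17}\le2t^{-14}$, and so are at most $2t^3$ in absolute value. □

Together with (3) and the definition of $\mathsf{fee}_t$, the lemma shows that in every state
$$\Big|\,\mathbb E\big[\max_{y\in Y_t}\big(\hat v_tx_t(y)-p_t(y)\big)\big]-(\mathsf{reb}_t+11\eta_t)\Big|\le2t^{-14}. \tag{5}$$

### B.3 Proof of Lemma 3.3

*Proof.* Consider the buyer's optimal continuation utility after stage $t$, discounted to stage $t$. At each later stage, no strategy earns more in expectation than the maximum in (5), and myopic play attains that maximum. So the continuation utility is within
$$\sum_{s>t}\gamma^{s-t}\,2s^{-14}\le2Ht^{-14}\le2t^{-13}$$
of $\sum_{s=t+1}^T\gamma^{s-t}(\mathsf{reb}_s+11\eta_s)$, which does not depend on the bids. A change of $y_t$ therefore alters it by at most $4t^{-13}$.

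Up to a constant, the stage utility of $y$ is $\rho_t^*S_t(v',y)$, where
$$v'=v_t+2\eta_t+\xi_t^*/\rho_t^*\in[v_t+\eta_t,\ v_t+3\eta_t].$$
If $y<v_t$, then $y+\eta_t$ lies in $Y_t$ and is at most $v'$. If $y>v_t+4\eta_t$, then $y-\eta_t$ lies in $Y_t$ and is at least $v'$. In either case, by Lemma A.1(d), moving to that neighbor gains at least $t^{-11}/4>4t^{-13}$ at stage $t$. So $y$ is not optimal. □

### B.4 Proof of Lemma 3.4

*Proof.* By Lemma A.1(a,b),
$$S_t(v_t+2\eta_t,y_t)\ge U_t(y_t)-2\eta_t\ge u_{\alpha_t}(y_t)-5\eta_t,\qquad \mathsf{fee}_t\le\bar u_{\alpha_t}+5\eta_t.$$
By (3), Lemma 3.2, and $2t^{-14}\le\eta_t$, the stage utility is at least $w_{t+1}-w_t+\mathsf{reb}_t$. The cumulative utility through stage $t$ is thus at least
$$w_{t+1}-w_{\hat L}+\min\Big\{w_{\hat L},\ \sum_{s=\hat L}^ta_s\Big\}.$$
This is nonnegative, because $w_{t+1}\ge0$ and $w_{s+1}-w_s\ge-a_s$ for every $s$. □

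### B.5 Proof of Theorem 3.1

*Proof.* By Lemma 3.3, $y_t\ge v_t$. The function $yX_t(y)-U_t(y)$ is nondecreasing, so Lemmas 3.2 and A.1(b) give
$$p_t\ge P_t(y_t)-\eta_t\ge v_tX_t(v_t)-U_t(v_t)+\mathbb E[U_t(v_t)]-\mathsf{reb}_t-14\eta_t.$$
Here and below, expectations are conditional on the past. By Lemma A.1(a),
$$\mathbb E[p_t]\ge\mathbb E[v_t\alpha_t(v_t)]-\mathsf{reb}_t-16\eta_t.$$
The choice of $\alpha_t$, the inequality $y_t\ge v_t$, and the monotonicity of $G_{t+1}$ give
$$\mathbb E[v_t\alpha_t(v_t)+G_{t+1}(w_{t+1})]\ge G_t(w_t)-\eta_t.$$
Take full expectations and sum over $t$. The rebates total at most $w_L$, so the expected revenue is at least
$$G_L(w_L)-w_L-17\sum_{t\ge100}t^{-2}\ \ge\ \sup_{w\ge0}(G_L(w)-w)-2.$$
Lemma 3.1 completes the proof. □

### B.6 Proof of Lemma 3.5

*Proof.* For $t\ge\hat L\ge13\hat m$, we have $(t-1)/2\ge3\hat m+t/4$, because $\hat m\ge2$. We also have $t^6\ge100H^2\hat m^3$. Hence (1) gives
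$$\sum_{t\ge\hat L}t^{29}\hat\gamma^{(t-1)/2}\le\kappa. \tag{6}$$

Couple the true and reported values through their common noise, so that $v_t=\hat v_t+a_t\langle\sigma-\hat\sigma,\zeta_t\rangle$ for $t\le n$. Substituting this into $\gamma^{t-1}(v_tx_t-p_t)$ shows that $\mathsf{val}_n(\gamma,\sigma)=V_n(z(\Delta))$, where
$$z(\Delta)_t=\Big(r^{t-1}\rho_t^*,\ \ r^{t-1}\big(\xi_t^*+\rho_t^*a_t\langle\sigma-\hat\sigma,\zeta_t\rangle\big)\Big).$$
Note that $z(0)=z^*$.

*Part 1.* By Lemma 3.2 and (6), $0\le\Phi\le\sum_{t\ge\hat L}2t^3\hat\gamma^{t-1}\le\kappa$. Now let $\hat L\le n\le\hat T$, and extend an optimal rule for $V_{n-1}(z^*)$ by myopic play at stage $n$. By (5), the added stage has positive expected utility. Thus $V_n(z^*)>V_{n-1}(z^*)$, and the maximum defining $\Phi$ is attained only at $n=\hat T$.

*Part 2.* Let $Q(\Delta)=R(z(\Delta))$, which is a polynomial in $\Delta$. Since $z^*$ maximizes $V-R$,
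$$\mathsf{val}_n(\gamma,\sigma)\le V(z(\Delta))\le\Phi+Q(\Delta)-Q(0). \tag{7}$$
We bound the derivatives of $Q$ on the convex set where $|r-1|\le1/(4H)$ and $\|\sigma-\hat\sigma\|\le2$. On this set, $0<r\le e^{1/(4H)}\le\hat\gamma^{-1/4}$. The affine function $\ell=\xi_t^*+\rho_t^*a_t\langle\sigma-\hat\sigma,\zeta_t\rangle$ satisfies $|\ell|\le t^3$ and $\|\nabla\ell\|\le2t^2$.

Let $f$ be either $r^{t-1}\rho_t^*-1$ or $r^{t-1}\ell$. Its derivatives along any unit direction satisfy
$$|f^{(j)}|\le t^{3+j}\hat\gamma^{-(t-1)/4},\qquad j=0,1,2.$$
So the first and second directional derivatives of $f^2$ are at most $4t^8\hat\gamma^{-(t-1)/2}$ in absolute value. Those of $Q$ are therefore at most $\sum_{t\ge\hat L}8t^{28}\hat\gamma^{(t-1)/2}\le\kappa$, by (6). Set $g=\nabla Q(0)$ and apply Taylor's theorem in (7). □

## C Omitted Proofs in Section 4

### C.1 Proof of Lemma 4.1

*Proof.* We have $|\hat\theta_t|\le1$. We also have $|\mu_t|\le2$, since $\langle\sigma,\zeta_t\rangle+\mu_t\in[0,1]$. If $k_t\ne0$, then $t\le\min\{n,m\}\le\hat m$ by (4). As $\hat A\succeq\mathrm{Id}$, this gives $|k_t|\le4\hat\gamma^{-\hat m}\kappa\le1$. Since $a_t\ge1$, the allocation is a probability.

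The charge at stage 1 lies in $[-3,0]$, because $\Phi,|g_0|\le1/100$. The discount-factor charge at stage 2 lies in $[-3,0]$, because $|g_0|\le\hat\gamma^2$. Each preference charge is within $\frac12+\frac18+\frac34$ of $-2$. □

### C.2 Proof of Lemma 4.2

*Proof.* Let $\theta_t=\langle\sigma,\zeta_t\rangle$. Scoring the discount factor gives the buyer discounted utility
$$2+\gamma^2-(\gamma-\hat\gamma)^2-\Phi-g_0(r-1).$$
Scoring the preferences at stage $t$ gives her expected stage utility
$$2+\tfrac12(\theta_t+\mu_t)+\tfrac18\theta_t^2-\tfrac18(\theta_t-\hat\theta_t)^2+\tfrac14k_t(\theta_t-\hat\theta_t).$$
The stage $m$ does not depend on her report. So, up to a constant independent of $\hat J$, her optimal utility after reporting $\hat J$ is
$$\Pi(\hat J)=\sum_{t\le n}\gamma^{t-1}t^{-2}-\mathsf{loss}+(\mathsf{val}-\Phi-\mathsf{hedge}),$$
where
$$\begin{aligned}
\mathsf{loss}&=(\gamma-\hat\gamma)^2+\frac18\sum_{t=2}^m\gamma^{t-1}\langle\sigma-\hat\sigma,\zeta_t\rangle^2,\\
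\mathsf{hedge}&=g_0(r-1)+\sum_{t=2}^{\min\{n,m\}}r^{t-1}\langle\hat A^{-1}g_1,\zeta_t\rangle\langle\sigma-\hat\sigma,\zeta_t\rangle,
\end{aligned}$$
and $\mathsf{val}=\mathsf{val}_n(\gamma,\sigma)$, read as $0$ if $n<\hat L$. By Lemma 3.5(1), $\Pi(J)=\sum_{t\le T}\gamma^{t-1}t^{-2}$.

If $\hat T<\hat L$, then $\mathsf{val}=\Phi=\mathsf{hedge}=0$. Also $n<T$, since otherwise (4) would give $\hat L=L\le T\le\hat T$. So $\Pi(\hat J)\le\Pi(J)$, strictly if $\gamma>0$.

From now on, assume $\hat T\ge\hat L$. If $\hat\gamma=0$, then $\mathsf{hedge}=0$. Otherwise, $r$ and $|r-1|$ are at most $1/\hat\gamma$, and $\min\{n,m\}\le\hat m$. This gives
$$|\mathsf{hedge}|\le2\hat m\hat\gamma^{-\hat m}\kappa=\frac{\hat\gamma^{2\hat m}}{50H^2\hat m^2}. \tag{8}$$

*Case 1: $|\gamma-\hat\gamma|>\hat\gamma/(4H)$.* Let $\Gamma=\max\{\gamma,\hat\gamma\}$. Then $\Gamma<5H|\gamma-\hat\gamma|$, so $\mathsf{loss}>\Gamma^2/(25H^2)$. By Lemma 3.2 and (1),
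$$\mathsf{val}\le2\gamma^2\sum_{t\ge L_0}t^3\bar\gamma^{t-3}\le\frac{\Gamma^2}{50H^2}.$$
By (8), $|\mathsf{hedge}|\le\Gamma^2/(200H^2)$. Since $\Phi\ge0$, we get $\Pi(\hat J)<\Pi(J)$.

Outside Case 1, $\hat\gamma=0$ forces $\gamma=0$, and then $\Pi(\hat J)\le1=\Pi(J)$. It remains to consider $\hat\gamma>0$ and $|r-1|\le1/(4H)$. Here $r\ge1-1/H\ge\hat\gamma$, so $\gamma\ge\hat\gamma^2$.

*Case 2: $n<\hat m$.* The mechanism never starts, so $\mathsf{val}=0$. By (4), $n<m\le T$. The buyer therefore forfeits the prize of stage $n+1$, which is worth $\gamma^n(n+1)^{-2}\ge\hat\gamma^{2\hat m}/\hat m^2$. This exceeds (8), so $\Pi(\hat J)<\Pi(J)$.

*Case 3: $n\ge\hat m$.* By (4), $\hat m=m$ and $\hat A=A$. Hence
$$\sum_{t=2}^m\langle A^{-1}g_1,\zeta_t\rangle\langle\sigma-\hat\sigma,\zeta_t\rangle=\langle g_1,\sigma-\hat\sigma\rangle.$$
Since $|r^{t-1}-1|\le m\hat\gamma^{-m}|r-1|$ for $t\le m$, we obtain
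$$\mathsf{hedge}\ge\langle g,\Delta\rangle-m^2\hat\gamma^{-m}\kappa\|\Delta\|^2.$$
The linear term cancels against the one in Lemma 3.5(2), leaving
$$\mathsf{val}-\Phi-\mathsf{hedge}\le2m^2\hat\gamma^{-m}\kappa\|\Delta\|^2\le\tfrac1{100}\hat\gamma^{2m}\|\Delta\|^2.$$
On the other hand, $A\succeq\mathrm{Id}$ and $\gamma\ge\hat\gamma^2$ give
$$\mathsf{loss}\ge\hat\gamma^2(r-1)^2+\tfrac18\gamma^{m-1}\|\sigma-\hat\sigma\|^2\ge\tfrac18\hat\gamma^{2m}\|\Delta\|^2.$$
Thus $\Pi(\hat J)\le\Pi(J)$. Equality requires $\Delta=0$, $n=T$, and $\mathsf{val}=\Phi$. By Lemma 3.5(1), the last condition then gives $n=\hat T$, so $\hat J=J$. □

### C.3 Proof of Theorem 4.1

*Proof.* By Lemma 4.1, the learning policy gives the buyer nonnegative utility at every stage. Including prizes, it costs the seller at most $7\min\{m,T\}+2$.

If $T<L$, then by (4) no report can start $B(\hat J)$. Participation is immediate. Since $\mathsf{OPT}\le\sum_ta_t\le c_aT$, the regret is at most $(c_a+7)T+2$.

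If $T\ge L$, the buyer reports $J$ by Lemma 4.2. After that, the learning policy does not depend on her bids, so she plays optimally in $B(J)$. By Theorem 3.1, the regret is at most $c_aL+7m+4\le(c_a+7)L+4$. Lemmas 3.3 and 3.4 give participation under her optimal strategies. Under truthful bids, $y_t\in[v_t,v_t+\eta_t]$ whichever report $v_1$ encodes, so Lemma 3.4 applies again.

Finally, $\min\{T,L\}\le L_0+13\min\{m,T\}$, and Lemma A.2 gives the bound in expectation. □

## D The Role of the Forecast

We show that the factor 1 is out of reach with exactly truthful bids, and that no forecast is needed when $T$ and $\gamma$ are known. Both results use the following observation.

Consider an ex-post IR mechanism in which truthful bidding is optimal, for any one discount factor. Given the history, its last allocation rule is nondecreasing, and hence is a mixture of posted prices [Myerson, 1981]. The buyer's total utility is its nonnegative value at $v_T=0$ plus $\int_0^{v_T}x_T$. Therefore
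$$\mathsf{Rev}\le\mathbb E\sum_{t<T}v_tx_t+\text{the expected revenue of that mixture of prices}. \tag{9}$$

### D.1 Exactly Truthful Policies

The next proposition adapts the impossibility argument of Mirrokni et al. [2020] to a discounting buyer.

**Proposition D.1.** *For every $c>1/2$ there is a constant $c_a$ with the following property. Suppose a non-clairvoyant policy is not told $T$, is ex-post IR, and makes truthful bidding optimal after every history. Then, for infinitely many $T$, its revenue under truthful bids on some instance is at most $c\cdot\mathsf{OPT}-\Omega(T)$. This holds even if $\gamma$ and $\sigma=0$ are known and the noise densities are continuous and uniformly bounded.*

*Proof.* Fix $K,N\ge2$. Let $Z_0\in[1,KN]$ have $\Pr[Z_0\ge z]=1/\min\{z,N\}$ on that interval, so that $\mathbb EZ_0=K+\ln N$. Let $Z_0'\in[1,e^{KN}]$ have $\Pr[Z_0'\ge z]=1/z$ on that interval, so that $\mathbb EZ_0'=KN+1$. Obtain $Z$ and $Z'$ by adding independent noise with a continuous density supported on $[0,1]$.

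Every price earns at most 2 from $Z'$, and every price up to $N+1$ earns at most 2 from $Z$. Moreover, $\mathbb E[Z\,\mathbf 1\{Z>N+1\}]\le K+1$.

Instance $J_1$ has $k-1$ values uniform on $[0,1]$, followed by a value $kZ$ with $a_k=k(KN+1)$. Instance $J_2$ appends a value $kZ'$ with $a_{k+1}=k(e^{KN}+1)$. Both satisfy Assumption 1 with $c_a$ independent of $k$.

Posting the price $kKN$ shows that $\mathsf{OPT}(J_1)\ge kK$. For $J_2$, allocate item $k$ and charge the bid $b$. Then offer item $k+1$ at a price that leaves expected surplus $b$, which is possible because $\mathbb E[kZ']\ge a_k$. This mechanism is in the benchmark class, so $\mathsf{OPT}(J_2)\ge k\ln N$.

The policy uses the same allocation rule at stage $k$ in both instances. The rule is nondecreasing, because $k$ is the last stage of $J_1$. Let $\beta$ be its expected value at the bid $k(N+1)$. By (9),
$$\mathsf{Rev}(J_1)\le k\big((1-\beta)K+4\big),\qquad \mathsf{Rev}(J_2)\le k\big(\beta\ln N+2K+5\big).$$
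If $\beta\ge1/2$, the policy earns at most a fraction $1/2+4/K$ of $\mathsf{OPT}(J_1)$. Otherwise it earns at most a fraction $1/2+(2K+5)/\ln N$ of $\mathsf{OPT}(J_2)$. Choose $K$ and then $N$ so that both fractions are below $c$, and let $k$ grow. □

### D.2 Known Horizon and Discount Factor

By (9), even a truthful clairvoyant mechanism tailored to $\gamma$ earns at most
$$\mathsf{UB}=\sum_{t<T}\mathbb E[v_t]+\max_{p\ge0}\,p\Pr[v_T\ge p].$$
A seller who knows $T$ and $\gamma$ can approach this larger benchmark by lending to the buyer for one stage at a time. That a patient seller gains from such loans is well known [Börgers, 2015].

**Proposition D.2.** *Suppose $T$ and $\gamma=\bar\gamma$ are known. There is a non-clairvoyant ex-post IR policy that asks only for $\sigma$ and earns at least $\mathsf{UB}-(c_a+7)\min\{T,L\}-4$ under every optimal strategy.*

*Proof.* Let $b_1$ encode a point $\hat\sigma$ of a finite $\gamma^T$-net of the unit ball. Score the preferences as in Section 4.1, with $k_t=0$. By stage $m$ the seller knows $L$. If $T<L$, he does nothing else, and the bound is immediate. Assume now that $T\ge L$.

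At each stage $m<t<T$, allocate with probability $X(b)=1-(1-b/a_t)/(t^2a_t)$, and put $U(b)=\int_0^bX$. Charge $bX(b)-HU(b)$ at stage $t$ and $HU(b)$ at stage $t+1$. Discounted to stage $t$, these charges total $bX(b)-U(b)$. Since $X$ is strictly increasing, $b=v_t$ is the only optimal bid. The undiscounted total is then $v_tX(v_t)\ge v_t-t^{-2}$. The buyer's cumulative utility from this item is $HU(v_t)\ge0$ after stage $t$, and zero afterwards.

At stage $T$, post the price $(\hat p-1)^+$, where $\hat p$ is an optimal price for $\hat v_T=a_T(\langle\hat\sigma,\zeta_T\rangle+\varepsilon_T)$. This sale and the scoring stages give nonnegative utility, so the policy is ex-post IR.

The report affects only the score and the last price. Comparing an optimal report with the net point nearest to $\sigma$ gives
$$\tfrac18\gamma^{m-1}\|\sigma-\hat\sigma\|^2\le\gamma^{T-1}a_T+\tfrac18m\gamma^{2T}\le2T^2\gamma^{T-1}.$$
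By (1) and $T\ge13m$, it follows that $|v_T-\hat v_T|^2\le16T^6\gamma^{T-m}\le1$. The optimal posted-price revenues for $v_T$ and $\hat v_T$ thus differ by at most 1, and lowering $\hat p$ by 1 loses at most 1 more.

The total shortfall from $\mathsf{UB}$ is at most $(c_a+7)m+\sum_{t>m}t^{-2}+2\le(c_a+7)L+4$. □
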